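# Identification of IIR systems from quantized inputs and binary observations: generic identifiability and optimal convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stable rational system is driven by an input with $q$ levels ($q$ even, possibly $q=2$), and only the sign of its output is observed, without dither. We prove that almost every such system can be identified exactly, up to its gain, under two conditions. The output must be able to approach zero, and the dominant pole must be real with modulus above $1/q$ or complex with modulus above $1/\sqrt q$. One feedback input law then gives an error $O(\sigma+e^{-c\sqrt N})$ after $N$ samples, where $\sigma$ bounds the noise. This root-exponential rate is optimal. For any input law and any estimator, the noise-free error of almost every system is eventually at least $e^{-C\sqrt N}$, and at least $N^{-3}$ without feedback. The constants depend on the system. For almost every system the first condition is necessary, and so is a dominant modulus of at least $1/q$.

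*Key words:* System identification; binary observations; quantized inputs; IIR systems; input design; convergence rate.

## 1 Introduction

The cheapest interface for testing a micro-electronic device consists of a one-bit digital-to-analog converter and a comparator. How accurately a linear system can be identified through such an interface, and how long this takes, are basic questions for built-in self-test.

Jafari, Juillard & Roger (2012) proved that their recursive method, LIMBO, identifies a finite impulse response (FIR) filter from the signs of its noise-free output. Their proof requires regressors in every direction. They observed that a quantized input supplies only finitely many regressors, which limits the accuracy. They left infinite impulse response (IIR) systems, the convergence rate and optimal input design as open problems.

Other approaches generally rely on a continuously distributed or continuously adjustable signal. Wang et al. (2006) treat rational models, and Guo et al. (2015) treat FIR models with quantized inputs, but both extract information from random noise at the comparator. The IIR methods of Bai & Reyland (2009) and Pouliquen et al. (2020) use real-valued inputs, as do the adaptive FIR designs of Casini et al. (2011, 2012). Juillard & Colinet (2007) use binary inputs and outputs to initialize an estimator, and Bourgois & Juillard (2013) add a known dither.

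The closest ideas come from analog-to-digital conversion. Daubechies & Yılmaz (2006) and Ward (2008) recover the unknown base of a beta-encoder from its bit streams. In particular, Ward uses an expansion of zero. There, a single parameter is unknown and the circuit supplies one digit per cycle. Here, all poles and zeros are unknown, and the expansions have to be found by experiment.

We show that infinite memory removes the accuracy limit caused by input quantization. Our results concern almost every stable proper rational system of a given order.

- If the output cannot approach zero, exact identification is impossible. This is the case when all poles have modulus below $1/q$ (Proposition 1).
- If the output can approach zero, and the dominant modulus exceeds $1/q$ (real pole) or $1/\sqrt q$ (complex pair), feedback achieves a noise-free error $O(e^{-c\sqrt N})$ (Theorem 1).
- No method improves on the exponent $\sqrt N$. For the same systems, the best rate without feedback is polynomial (Theorem 2 and Proposition 2).

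For these systems, accuracy $\varepsilon$ therefore costs of the order of $\log^2(1/\varepsilon)$ samples. About $\log(1/\varepsilon)$ informative comparisons are needed, and each takes about $\log(1/\varepsilon)$ input symbols to prepare.

Section 2 sets out the model. Section 3 gives the algorithm and proves its convergence. Section 4 proves the lower bounds, and Section 5 states what remains open.

## 2 Notations and framework

Let $q\ge2$ be even and $\nu=1/(q-1)$. The input takes values in
$$U=\{\pm\nu,\pm3\nu,\dots,\pm1\}.$$
With $z$ denoting the unit delay, the system is
$$\frac{B(z)}{A(z)}=\sum_{j\ge0}h_jz^j,\qquad A(z)=\prod_{a=1}^n(1-\lambda_az),\qquad \deg B\le n,$$
where $n\ge1$, the polynomials are real and $|\lambda_a|<1$. The vector $\theta\in\mathbb R^{2n+1}$ collects their free coefficients. "Almost every" refers to Lebesgue measure.

The system starts at rest. With $\phi_k=(u_k,u_{k-1},\dots,u_1,0,0,\dots)$, the output and the observation are
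$$y_k=h\cdot\phi_k,\qquad s_k=S(y_k+b_k),\qquad |b_k|\le\sigma\|h\|_2, \tag{1}$$
where $S(x)=1$ for $x\ge0$ and $S(x)=-1$ otherwise. The noise $b_k$ is otherwise arbitrary. An *input law* chooses $u_k\in U$ as a function of $s_1,\dots,s_{k-1}$. The gain cannot be observed, so the quantity to be estimated is $\bar h=h/\|h\|_2$.

A *word* of length $|w|=\ell$ is an element $w=(w_0,\dots,w_{\ell-1})$ of $U^\ell$. For a summable sequence $g$ we write
$$g\cdot w=\sum_{j<\ell}g_jw_j,\qquad T_\ell(g)=\sum_{j\ge\ell}|g_j|,\qquad T_\ell=T_\ell(h).$$
The steady-state outputs form the compact set $Y=\{h\cdot u:u\in U^{\mathbb N}\}$. Let $\rho=\max_a|\lambda_a|$, and let $\Delta$ be the product of the moduli of the poles of modulus $\rho$.

**Assumption 1** $0\in Y$.

**Assumption 2** $\Delta>1/q$.

**Assumption 3** The estimator knows $n$, $\sigma$, and numbers $0<r_0\le r_1<1$ such that $r_0\le|\lambda_a|\le r_1$ for all $a$.

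Write $B/A=h_0+B_1/A$ with $B_1(0)=0$. The change of variables $(A,B)\mapsto(A,B_1,h_0)$ preserves volume. The *tail parameters* $(A,B_1)$ determine $(h_j)_{j\ge1}$. The exceptional sets below are Borel, so by Fubini's theorem we may first fix the tail parameters and then vary $h_0$.

We discard a null set of tail parameters once and for all. We may then suppose that the poles are simple, nonzero and transcendental, that only conjugate poles have equal moduli, and that
$$h_j=\sum_ac_a\lambda_a^j\quad(j\ge1),\qquad c_a\ne0 .$$
Let $\lambda$ be a pole of modulus $\rho$. Then $\Delta=\rho$ if $\lambda$ is real, and $\Delta=\rho^2$ otherwise. For some $c_*\neq0$, which is real when $\lambda$ is real,
$$h_j=\operatorname{Re}(c_*\lambda^j)+o(\rho^j). \tag{2}$$

The letters $c$ and $C$ denote positive constants that may depend on the system and may change from line to line. We have
$$\max(|\operatorname{Re}\zeta|,|\operatorname{Re}\lambda\zeta|)\ge c|\zeta| \tag{3}$$
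for all complex $\zeta$ if $\lambda$ is not real, and for all real $\zeta$ if it is. Hence
$$c\rho^m\le T_m\le C\rho^m. \tag{4}$$

## 3 Identification algorithm and its convergence

### 3.1 Steering the output towards zero

An observation distinguishes two nearby systems only when the output is close to zero. We first determine when a quantized input can bring it there.

**Lemma 1** *Let $F$ be a real invertible $d\times d$ matrix with spectral radius below one, and let $v,Fv,\dots$ span $\mathbb R^d$. Every linear form $f$ satisfies*
$$|f(v)|\le\big(|\det F|^{-1}-1\big)\sum_{i\ge1}|f(F^iv)|.$$

**PROOF.** The set $K=\sum_{i\ge1}[-1,1]F^iv$ is a symmetric convex body, and $F^{-1}K=K+[-v,v]$. Let $a$ be $\|v\|_2$ times the $(d-1)$-dimensional volume of the projection of $K$ on $v^\perp$. Taking volumes gives
$$(|\det F|^{-1}-1)\operatorname{vol}K=2a.$$
Let $s$ be the largest number with $sv\in K$. By symmetry and convexity, no chord of $K$ parallel to $v$ is longer than $2s\|v\|_2$. Thus $\operatorname{vol}K\le2sa$, and $1/s\le|\det F|^{-1}-1$. Finally, $s|f(v)|\le\max_Kf=\sum_{i\ge1}|f(F^iv)|$. ∎

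Apply the lemma to multiplication by $\lambda$ on $\mathbb R$ or $\mathbb C$, with $v=1$ and $f(\zeta)=\operatorname{Re}(c_*\lambda^j\zeta)$. Assumption 2 means that $\nu(1/\Delta-1)<1$. Under this assumption, (2) and (4) give $\kappa\in(0,1)$ and $m_0\ge1$ such that
$$\nu|h_j|\le\kappa T_{j+1}\qquad(j\ge m_0). \tag{5}$$

This is a form of the classical condition of Kakeya (1914), and it allows greedy expansions. Given $x\in\mathbb R$ and $j\ge m_0$, choose $a\in U$ so that $x'=x+h_ja$ has the least modulus. If $|x|\ge|h_j|$, then $|x'|=|x|-|h_j|$. Otherwise $|x'|\le\nu|h_j|$. In both cases,
$$T_{j+1}-|x'|\ge\min\{T_j-|x|,\ (1-\kappa)T_{j+1}\}. \tag{6}$$
By iteration, the sums $\sum_{j\ge m}h_ju_j$ fill $[-T_m,T_m]$ for $m\ge m_0$.

**Proposition 1** *For almost every $\theta$ the following statements hold.*

*(a) If $0\notin Y$, all systems in a neighbourhood of $\theta$ give the same noise-free observations for every input. Thus $\bar h$ cannot be identified.*

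*(b) If $\rho<1/q$, then $0\notin Y$.*

*(c) If $\prod_a|\lambda_a|>1/q$, then Assumption 2 holds, and Assumption 1 is equivalent to $|h_0|\le(q-1)\sum_{j\ge1}|h_j|$.*

**PROOF.** (a) For almost every $h_0$, no nonempty word satisfies $h\cdot w=0$. Moreover, $|h\cdot w|\ge\operatorname{dist}(0,Y)-T_{|w|}$. Hence $|h\cdot w|$ has a positive lower bound $\delta$ over all nonempty words. Every $h'$ with $\|h'-h\|_1<\delta$ gives the same signs.

(b) If $0\in Y$, then for each $m\geq1$ some word of length $m$ satisfies $|h\cdot w|\le T_m$. This confines $h_0$ to $q^m$ intervals of length at most $2T_m/\nu$. Their total length tends to zero by (4).

(c) Clearly $\Delta\ge\prod_a|\lambda_a|$. Lemma 1, applied to the companion matrix of the poles, gives (5) with $m_0=1$. Hence $Y=h_0U+[-T_1,T_1]$, which contains zero exactly when $\nu|h_0|\le T_1$. ∎

**Remark 1** For a resonator with natural frequency $\omega_0$ and quality factor $Q$, sampled with period $T_s$, the product of the poles is $e^{-\omega_0T_s/Q}$. The pole condition in (c) then reads $\omega_0T_s<Q\ln q$.

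### 3.2 The algorithm

To *test* a word $w$ of length $\ell$, apply $w_{\ell-1},\dots,w_0$ in this order and read the last observation. At that time $\phi_k$ begins with $w$. The system is never reset.

A *search* is specified by an initial word and a width $W\ge1$. It holds a current word $w$ and repeats the following step.

1. Test all concatenations $(w,e,f,p)$ with $e,f,p\in U^W$.
2. Call $e$ *accepted* if there are $f_+,f_-\in U^W$ such that, for every $p$, the test of $(w,e,f_+,p)$ returned $+1$ and the test of $(w,e,f_-,p)$ returned $-1$.
3. Replace $w$ by $(w,e)$ for the lexicographically first accepted $e$. If there is none, stop this search.

Suitable initial words and widths are not known in advance, so all searches share the available time. Enumerate the pairs $(w^i,W_i)$, $i\ge1$. Step $r$ of search $i$ uses at most $K_ir$ samples, where $K_i=q^{3W_i}(|w^i|+3W_i)$. The input law proceeds in rounds, and performs this step in round $2^iK_ir$ unless the search has stopped. The first $R$ rounds use at most
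$$\sum_{i\ge1}K_i\Big(\frac{R}{2^iK_i}\Big)^2\le R^2 \tag{7}$$
samples. This law depends only on $q$.

Let $\mathcal M$ be the set of impulse responses $h'$, with $\|h'\|_2=1$, of real filters $B'/A'$ such that $\deg B'\le n$ and $A'=\prod_{a=1}^n(1-\lambda'_az)$ with $r_0\le|\lambda_a'|\le r_1$. The estimate at time $N$ is any element of
$$\mathcal M_N=\{h'\in\mathcal M:\ s_k\,h'\cdot\phi_k\ge-\sigma\ \text{ for all }k\le N\}.$$
This set contains $\bar h$.

**Theorem 1** *For almost every $\theta$ satisfying Assumptions 1 and 2, and under Assumption 3, there are $c,C>0$ depending on $\theta,q,r_0,r_1$ such that the input law above gives*
$$\sup_{h'\in\mathcal M_N}\|h'-\bar h\|_1\le C\big(\sigma+e^{-c\sqrt N}\big)$$
*for all $N\ge1$, all $\sigma\ge0$ and all noise sequences allowed by (1).*

**Remark 2** A term of order $\sigma$ is unavoidable. If two normalized responses are within $\ell^1$ distance $\sigma$, admissible noise can make their observations identical.

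### 3.3 Proof of convergence

Assumption 2 is in force throughout this subsection. Define the *margin* of a word by
$$\operatorname{mar}(w)=T_{|w|}-|h\cdot w|,$$
and call $w$ *live* if its margin is positive. Prefixes of live words are live. Let $Z$ be the set of $u\in U^{\mathbb N}$ all of whose prefixes are live. Then $h\cdot u=0$ on $Z$. By (6), every live word of length at least $m_0$ is a prefix of an element of $Z$.

The main task is to show that the expansions of zero in $Z$ determine the system (Lemmas 2–4). We then show that the searches find enough of them (Lemma 5).

Call a word $w$ of length $m$ *$\eta$-tunable* if $|h\cdot w|\le T_m$ and there are sets $D_1,D_2\subset\mathbb R^m$, both containing zero, with the following properties:

- $w+d_1+d_2\in U^m$ for all $d_1\in D_1$ and $d_2\in D_2$;
- for $i=1,2$, every point of $[-2,2]$ is within $\eta$ of some $h\cdot d/T_m$ with $d\in D_i$.

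Such a word carries two independent fine adjustments. The next proof adapts ideas from the theory of universal expansions in non-integer bases (Erdős & Komornik, 1998; Sidorov, 2003).

**Lemma 2** *Fix the tail parameters. For almost every $h_0$ such that $0\in Y$, there are arbitrarily long $\eta$-tunable words for every $\eta>0$.*

**PROOF.** *Small switches.* The $q^r$ numbers $\sum_{j<r}w_j\lambda^j$, $w\in U^r$, are distinct because $\lambda$ is transcendental. They lie in a fixed bounded subset of $\mathbb R$ or $\mathbb C$. By the pigeonhole principle, two of them have a nonzero difference $p_r$ with $|p_r|\le Cq^{-r}$ in the real case and $|p_r|\le Cq^{-r/2}$ in the complex case. Assumption 2 gives $p_r=o(\rho^r)$ in both cases.

Fix $\eta>0$. Let $\beta_r$ be the integer for which $\rho\eta<|p_r|\rho^{-\beta_r}\le\eta$. Then $\beta_r-r\to\infty$.

Place one of the two words at the positions $a,\dots,a+r-1$ of a word $w$ of length $m$, where $a=m-\beta_r$ or $a=m-\beta_r+1$. Switching to the other word changes $h\cdot w$ by
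$$\pm\operatorname{Re}(c_*\lambda^ap_r)+o(\rho^m)\qquad(m\to\infty).$$
By (3) and (4), for all large $m$ one of the two choices of $a$ makes the modulus of this change lie in $[c_1\eta T_m,C_1\eta T_m]$. The constants $c_1,C_1$ do not depend on $\eta$ or $r$.

*A tunable ending.* Take $J\ge2/(c_1\eta)$. Choose lengths $r(1),\dots,r(4J)$ such that
$$\beta_{r(1)}>r(1),\qquad \beta_{r(i+1)}-r(i+1)>\beta_{r(i)}.$$
The corresponding switches occupy disjoint blocks of $[m-\ell,m)$, where $\ell=\beta_{r(4J)}$ does not depend on $m$. Fill this interval with a word $\omega^m$ in such a way that $2J$ switches increase $h\cdot w$ and the other $2J$ decrease it.

Let $D_1$ consist of all changes obtained from a fixed group of $J$ switches of each kind. Define $D_2$ from the remaining switches. For large $m$, any word of length $m$ that ends with $\omega^m$ and satisfies $|h\cdot w|\le T_m$ is then $C_1\eta$-tunable.

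*Almost every $h_0$.* Let $E_m$ be the set of $h_0$ for which such a word exists. Let $E$ be the set of $h_0$ for which $0\in Y$. Take $t\in E$, and $u$ with $h\cdot u=0$ when $h_0=t$. The word $w=(u_0,\dots,u_{m-\ell-1},\omega^m)$ satisfies
$$|h\cdot w|\le2T_{m-\ell}\le C_\ell T_m.$$
As a function of $h_0$, the quantity $h\cdot w$ is affine, with slope of modulus between $\nu$ and $1$. So $E_m$ contains an interval of length at least $2T_m$ lying within distance $(C_\ell+1)T_m/\nu$ of $t$.

Consequently, for each $M$, no point of $E\setminus\bigcup_{m\ge M}E_m$ is a density point of that set. By Lebesgue's density theorem the set is null. Taking all $M$ and a sequence $\eta\to0$ finishes the proof. ∎

For the rest of this subsection, fix a system for which the conclusion of Lemma 2 holds, and scale it so that $\|h\|_2=1$. An $\eta$-tunable word with $\eta<1$ can be adjusted to a live word, so $Z\ne\emptyset$.

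The next proof uses a cancellation argument of the kind found in conjoint measurement (Luce & Tukey, 1964).

**Lemma 3** *Let $g$ be the impulse response of a real stable rational filter. If $g\cdot u=0$ for all $u\in Z$, then $g-\alpha h$ has finite support for some $\alpha\in\mathbb R$.*

**PROOF.** Suppose that no such $\alpha$ exists. Take $\eta_k$-tunable words $w^k$ of lengths $m_k$, with $\eta_k\to0$ and $m_k\to\infty$.

*Passing to a limit.* Choose $\alpha_k$ so that $g-\alpha_kh$ is orthogonal to $h$ on the indices $j\ge m_k$. Let $g^k$ be the positive multiple of $g-\alpha_kh$ with $T_{m_k}(g^k)=1$. It vanishes on $Z$, so
$$|g^k\cdot w|\le T_{|w|}(g^k)\quad\text{for every live }w\text{ with }|w|\ge m_0. \tag{8}$$

The left shifts of $g$ and $h$ span a finite-dimensional subspace of $\ell^1$. Along a subsequence we therefore have $\ell^1$ limits
$$(h_{m_k+j}/T_{m_k})_{j\ge0}\to h^*,\qquad(g^k_{m_k+j})_{j\ge0}\to g^*.$$
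They satisfy $\|h^*\|_1=\|g^*\|_1=1$ and $\langle g^*,h^*\rangle=0$. Moreover, $h^*$ satisfies (5) for all $j\ge0$, and $T_\ell(h^*)>0$ for all $\ell$ by (4).

Call $v\in U^{\mathbb N}$ *regular* if $|\sum_{j\ge\ell}h_j^*v_j|<T_\ell(h^*)$ for all $\ell\ge0$. By (6), each $x\in(-1,1)$ equals $h^*\cdot v$ for some regular $v$. Regular sequences are dense in $U^{\mathbb N}$, since any word can be continued so that $h_j^*v_j$ takes both signs infinitely often.

*A four-point identity.* We claim that, for regular $v^{11},v^{12},v^{21},v^{22}$ and $V=v^{11}-v^{12}-v^{21}+v^{22}$,
$$h^*\cdot V=0\ \Longrightarrow\ g^*\cdot V=0. \tag{9}$$
If $h^*\cdot V=0$, we can write $-h^*\cdot v^{ab}=x_a+x'_b$ for $a,b\in\{1,2\}$, with $x_1=0$, $|x_2|\le2$ and $|x'_b|\le1$. In the two adjustment sets of $w^k$, choose $d_a^k\in D_1$ and $e_b^k\in D_2$ such that
$$h\cdot d_a^k/T_{m_k}\to x_a,\qquad h\cdot(w^k+e_b^k)/T_{m_k}\to x'_b.$$
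Fix $\ell$, and form the four words
$$w^{k,ab}=(w^k+d_a^k+e_b^k,\ v_0^{ab},\dots,v_{\ell-1}^{ab}).$$
Then
$$h\cdot w^{k,ab}/T_{m_k}\to-\sum_{j\ge\ell}h_j^*v_j^{ab},\qquad T_{m_k+\ell}/T_{m_k}\to T_\ell(h^*).$$
By regularity, all four words are live for large $k$.

Apply (8) to each of them and take the alternating sum. The first $m_k$ coordinates cancel exactly. As $k\to\infty$ we obtain
$$\Big|\sum_{j<\ell}g_j^*V_j\Big|\le4T_\ell(g^*).$$
Letting $\ell\to\infty$ proves (9).

*Linearity.* Taking $v^{21}=v^{22}$ in (9) shows that $G(h^*\cdot v)=g^*\cdot v$, for regular $v$, defines a function $G$ on $(-1,1)$. It is odd and bounded. Taking $v^{12}=v^{21}$ gives
$$G(x)+G(x')=2G\big((x+x')/2\big).$$
A bounded solution of Jensen's equation is affine, so $G(x)=\alpha x$ for some $\alpha$. By density, $g^*\cdot v=\alpha h^*\cdot v$ on all of $U^{\mathbb N}$, and hence $g^*=\alpha h^*$. This contradicts $g^*\ne0$ and $\langle g^*,h^*\rangle=0$. ∎

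Let $\mathcal G$ be the set of impulse responses $g$ of real filters $P/(AA')$, with $\deg P\le2n$ and $A'$ as in the definition of $\mathcal M$, such that $\langle g,h\rangle=0$.

**Lemma 4** *There are $\gamma>0$, $m_1\ge m_0$ and a finite set $\mathcal W$ of live words of length $m_1$ such that, for all $g\in\mathcal G$,*
$$\max_{w\in\mathcal W}|g\cdot w|\ge2\gamma\|g\|_1,\qquad T_{m_1}(g)\le\gamma\|g\|_1 .$$

**PROOF.** Let $\mathcal G_1=\{g\in\mathcal G:\|g\|_1=1\}$. On this set the coefficients of $P=AA'g$ are bounded, and $A'$ ranges over a compact set of stable polynomials. Thus $\mathcal G_1$ is compact in $\ell^1$.

Suppose that some $g\in\mathcal G_1$ vanishes on $Z$. By Lemma 3, some $g-\alpha h$ has a polynomial transfer function. This function has denominator $AA'$, of degree exactly $2n$, and a numerator of degree at most $2n$. It is therefore constant. The constant is zero, because $(g-\alpha h)\cdot u=0$ for $u\in Z$ and $u_0\ne0$. So $g=\alpha h$, which is impossible for a nonzero $g$ orthogonal to $h$.

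By compactness there are $\gamma>0$ and finitely many $u^i\in Z$ with $\max_i|g\cdot u^i|\ge3\gamma$ on $\mathcal G_1$. Compactness also gives $m_1\ge m_0$ with $T_{m_1}(g)\le\gamma$ on $\mathcal G_1$. Let $\mathcal W$ consist of the prefixes of length $m_1$ of the $u^i$. ∎

Call a live word $v$ *bracketed* at time $N$ if there are $k_+,k_-\le N$ such that $s_{k_\pm}=\pm1$ and both $\phi_{k_\pm}$ begin with $v$.

**Lemma 5** *Let $w$ be live, with $|w|\ge m_0$. There are $c,C>0$ such that, if $\sigma\le c$ and $N\ge C$, some extension $v$ of $w$ is bracketed at time $N$ and satisfies $T_{|v|}\le C(\sigma+e^{-c\sqrt N})$.*

**PROOF.** By (4) we can choose $W$ such that $\operatorname{mar}(w)\ge T_{|w|+W}$ and
$$T_{j+W}\le\tfrac14(1-\kappa)T_j\quad\text{for all }j. \tag{10}$$
Consider the search with initial word $w$ and width $W$. Let $v$ be its current word, and put $\tau_i=T_{|v|+iW}$. We claim that, if
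$$\operatorname{mar}(v)\ge\tau_1\quad\text{and}\quad\sigma\le\tau_2/2, \tag{11}$$
then the next step produces a bracketed word whose margin is at least $\tau_2$.

*Some $e$ is accepted.* By (6), the greedy continuation $e$ satisfies $\operatorname{mar}(v,e)\ge(1-\kappa)\tau_1\ge4\tau_2$. Let $f_\pm$ have the entries $\pm S(h_j)$ on the next $W$ positions. Then
$$\pm h\cdot(v,e,f_\pm)\ge\operatorname{mar}(v,e)-\tau_2\ge3\tau_2.$$
The remaining inputs and the noise contribute at most $\tau_2+\sigma<3\tau_2$. So $e$ is accepted.

*Every accepted $e$ has the required margin.* Consider the test of $(v,e,f_+,p)$ in which $p$ has the entries $-S(h_j)$. It returned $+1$, so
$$h\cdot(v,e,f_+)\ge(\tau_2-\tau_3)-\tau_3-\sigma\ge0.$$
Hence $h\cdot(v,e)\ge-(\tau_1-\tau_2)$. In the same way, $f_-$ gives $h\cdot(v,e)\le\tau_1-\tau_2$. Thus $\operatorname{mar}(v,e)\ge\tau_2$, and these two tests bracket $(v,e)$. The claim follows.

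The first condition in (11) therefore passes from step to step as long as the second holds. The second holds at the first step when $\sigma$ is small. By (7), at least $c\sqrt N$ steps of this search are scheduled by time $N$, for large $N$.

If (11) holds at all these steps, the resulting word has $T_{|v|}\le Ce^{-c\sqrt N}$ by (4). Otherwise, let $v$ be the current word when (11) first fails. It is bracketed, and $T_{|v|}\le CT_{|v|+2W}\le2C\sigma$. ∎

**PROOF of Theorem 1.** The set $\mathcal M$ is bounded in $\ell^1$, so we may suppose that $\sigma$ is small and $N$ is large. For each $w\in\mathcal W$, take a bracketed extension $v$ from Lemma 5. Put
$$\varepsilon=\sigma+2\max_vT_{|v|}\le C(\sigma+e^{-c\sqrt N}).$$

Let $h'\in\mathcal M_N$, and write $h'=\alpha h+g$ with $\alpha=\langle h',h\rangle$. Then $|\alpha|\le1$ and $g\in\mathcal G$. At the two times that bracket $v$ we have
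$$|h\cdot\phi_{k_\pm}|\le2T_{|v|},\qquad \pm h'\cdot\phi_{k_\pm}\ge-\sigma.$$
Hence $\pm g\cdot\phi_{k_\pm}\ge-\varepsilon$. Both regressors begin with $w$, so $|g\cdot w|\le\varepsilon+T_{m_1}(g)$. Lemma 4 now gives $\|g\|_1\le\varepsilon/\gamma$. Since $\alpha^2=1-\|g\|_2^2$, the model $h'$ is within $C\varepsilon$ of $h$ or of $-h$ in $\ell^1$.

It remains to exclude $-h$. Choose $\ell$ with $T_\ell\le1/4$. The word $(S(h_j))_{j<\ell}$ is the initial word of some search, so it begins some $\phi_k$ with $k\le C$. At that time $h\cdot\phi_k\ge\|h\|_1-2T_\ell\ge1/2$, and so $s_k=1$. If $\|h'+h\|_1\le1/4$, then $h'\cdot\phi_k\le-1/4<-\sigma$, which contradicts $h'\in\mathcal M_N$. ∎

## 4 Optimality of the convergence rate

In this section $\sigma=0$. Since $N$ observations can carry $N$ bits, one might hope for an exponential rate. The obstacle is that no quantized input can bring the output very close to zero often.

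We use the Turán–Nazarov inequality (Nazarov, 1994). It states that, if $p(x)=\sum_{i=1}^Ka_ie^{\zeta_ix}$ with $a_i,\zeta_i\in\mathbb C$, and $E\subset[0,1]$ has measure $|E|>0$, then
$$\sup_{[0,1]}|p|\le e^{\max_i|\operatorname{Re}\zeta_i|}\,(C_*/|E|)^{K-1}\sup_E|p|, \tag{12}$$
where $C_*\ge1$ is an absolute constant.

**Lemma 6** *For almost all tail parameters there is $C_1$ with the following property. For almost every $h_0$ and all sufficiently large $m$:*

$(\ast_m)$ *for every input, any $m$ consecutive times include at most $n$ times $k$ with $|y_k|\le e^{-C_1m}$.*

**PROOF.** *Eliminating the past.* Take times $k_0<\dots<k_n$ with $e_i=k_i-k_0<m$. For some $\xi_a$ that depend on the inputs before $k_0$,
$$y_{k_i}=h_0u_{k_i}+\sum_{j=1}^{e_i}h_ju_{k_i-j}+\sum_{a=1}^n\xi_a\lambda_a^{e_i}.$$
Consequently,
$$\det\big(\lambda_1^{e_i},\dots,\lambda_n^{e_i},y_{k_i}\big)_{i=0}^n=h_0P+Q,\qquad P=\det\big(\lambda_1^{e_i},\dots,\lambda_n^{e_i},u_{k_i}\big)_{i=0}^n. \tag{13}$$
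Here $Q$ depends only on the tail parameters, the $e_i$ and $u_{k_0},\dots,u_{k_n}$. There are at most $m^nq^{n+1}$ possibilities for $P$, and at most $m^nq^m$ for the pair $(P,Q)$.

*A lower bound for $P$.* As a polynomial in the poles, $P$ consists of $K=(n+1)!$ distinct monomials with coefficients in $U$.

Fix the number of real poles and their signs. Use as coordinates the logarithms of the moduli of the real poles, and the logarithms of the moduli and the arguments of the poles in the upper half-plane. Let $\Omega\subset\mathbb R^n$ be a closed box in these coordinates. Countably many such boxes cover all cases.

In Cartesian coordinates of the poles, $(q-1)P$ is a nonzero polynomial of degree at most $nm$ with Gaussian-integer coefficients. The image of $\Omega$ contains a fixed cube. The coefficients of a polynomial of degree $d$ are at most $C^{d+1}$ times its maximum modulus on that cube. Hence $\max_\Omega|P|\ge e^{-Cm}$.

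Let $E=\{x\in\Omega:|P|\le\delta\}$, and suppose that $|E|>0$. We use the ray argument of Brudnyi & Ganzburg (1973). In polar coordinates about a point where $|P|$ is maximal, some ray meets $E$ in a fraction at least $|E|/(n|\Omega|)$ of its length inside $\Omega$. On this segment, parametrized by $[0,1]$, the function $P$ is a sum of at most $K$ exponentials with exponents $O(m)$. Thus (12) gives
$$e^{-Cm}\le e^{Cm}(C/|E|)^{K-1}\delta.$$
For $\delta=e^{-C_0m}$ with $C_0$ large, it follows that $|E|\le Ce^{-m}$.

The series $\sum_m m^ne^{-m}$ converges. By the Borel–Cantelli lemma, for almost all poles and all large $m$, every $P$ in (13) satisfies $|P|\ge e^{-C_0m}$.

*Varying $h_0$.* Fix such tail parameters. If $(\ast_m)$ fails, then (13) gives $|h_0P+Q|\le(n+1)!\,e^{-C_1m}$ for some pair $(P,Q)$. For large $m$, the set of such $h_0$ has measure at most
$$2(n+1)!\,m^nq^me^{(C_0-C_1)m}.$$
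This is summable for $C_1=C_0+\ln q+1$. A second application of the Borel–Cantelli lemma finishes the proof. ∎

**Theorem 2** *Let $\sigma=0$. Fix any input law and any estimates $\hat h_N=\hat h_N(s_1,\dots,s_N)$. For almost every $\theta$ there is $C$ such that*
$$\|\hat h_N-\bar h\|_1\ge e^{-C\sqrt N}\quad\text{for all large }N.$$
*If the input is fixed in advance, then for almost every $\theta$ the error is at least $N^{-3}$ for all large $N$.*

**PROOF.** Fix tail parameters as in Lemma 6, and let $h_0$ range over $[-R,R]$. The coordinate
$$\bar h_0=h_0\Big(h_0^2+\sum_{j\ge1}h_j^2\Big)^{-1/2}$$
has a derivative in $h_0$ that is bounded below on this interval. Any one estimate therefore has error at most $\eta$ only on a set of $h_0$ of measure at most $C\eta$. It remains to count the possible observation strings.

Put $m=\lceil\sqrt N\rceil$, and cover $[-R,R]$ by $\lceil2Re^{C_1m}\rceil$ closed intervals of length $e^{-C_1m}$. Fix one of them, $I$. Given $s_1,\dots,s_{k-1}$, the inputs up to time $k$ are determined, and $y_k$ is affine in $h_0$ with slope $u_k$. Call $k$ *critical* if this affine function vanishes somewhere on $I$.

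At a time that is not critical, $s_k$ is determined by $I$ and the previous observations. At a critical time, $|y_k|\le e^{-C_1m}$ throughout $I$. Since $N\le m^2$, any $h_0\in I$ that satisfies $(\ast_m)$ meets at most $nm$ critical times. Such values of $h_0$ produce at most $2^{nm}$ strings $(s_1,\dots,s_N)$.

Summing over $I$, the values $h_0\in[-R,R]$ that satisfy $(\ast_m)$ produce at most $e^{C_2\sqrt N}$ strings. Those among them with error at most $e^{-(C_2+1)\sqrt N}$ therefore have measure at most $Ce^{-\sqrt N}$, which is summable in $N$. Almost every $h_0$ satisfies $(\ast_m)$ for all large $m$. The Borel–Cantelli lemma, applied for each integer $R$, proves the first assertion.

For a fixed input, each $s_k$ changes at most once as $h_0$ increases. There are then at most $N+1$ strings. Since $\sum_N(N+1)N^{-3}<\infty$, the second assertion follows in the same way. ∎

A polynomial rate is attainable without feedback.

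**Proposition 2** *Let $\sigma=0$, and let the inputs be independent and uniform on $U$. For almost every $\theta$ satisfying Assumptions 1 and 2, and under Assumption 3, almost surely*
$$\sup_{h'\in\mathcal M_N}\|h'-\bar h\|_1=O(N^{-a}),\qquad a=\frac{\ln(1/\rho)}{2\ln q}.$$

**PROOF.** Let $M=\lfloor\frac12\log_qN\rfloor$, and split the input into disjoint blocks of length $M$. The probability that some word of length $M$ begins none of $\phi_1,\dots,\phi_N$ is at most $\sqrt N\exp(-\lfloor N/M\rfloor/\sqrt N)$. This is summable, so almost surely all these words occur when $N$ is large.

Take $W$ satisfying (10). For $w\in\mathcal W$, let $v$ be its greedy extension to length $M-W$. By (6), $\operatorname{mar}(v)\ge4T_M$ for large $N$. The two continuations of $v$ to length $M$ with entries $\pm S(h_j)$ give $\pm y_k\ge2T_M$. Thus $v$ is bracketed, and $T_{|v|}=O(N^{-a})$. The word used to exclude $-h$ also occurs. The proof of Theorem 1 now applies with $\varepsilon=O(N^{-a})$. ∎

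## 5 Conclusion

Consider stable proper systems whose dominant pole is real, or is complex with modulus outside $[1/q,1/\sqrt q]$. Almost every such system is identifiable up to its gain, from a $q$-level input and a comparator, exactly when $0\in Y$. In that case the optimal noise-free error is $e^{-\Theta(\sqrt N)}$ with feedback and polynomial without it.

Three limitations remain. We have not decided whether $0\in Y$ suffices for a complex dominant pair with modulus between $1/q$ and $1/\sqrt q$. The results hold almost everywhere in the full family with $2n+1$ parameters, so they make no claim about a prescribed system or a subfamily with a numerator of lower degree. Finally, the constants in Theorem 1 come from compactness, and the estimator is not recursive. Reaching the same rate with the small memory of LIMBO is an open problem.
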